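# Sharp Contraction Bounds for the Generalized Lanczos Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shen and Li bounded the errors of the generalized Lanczos trust-region method (GLTR) in terms of the condition number $\varkappa$ of the optimally shifted Hessian. We strengthen their theorem for nondegenerate subproblems, in exact arithmetic. Let $\epsilon_m$ be the degree-$m$ conjugate gradient min-max value on the spectrum of the shifted Hessian. We prove that *any* $m$ consecutive GLTR steps multiply the objective error by at most
$$\frac{\epsilon_m^2}{\epsilon_m^2+(1-\epsilon_m)^2}.$$
For every $m\ge2$ this function of $\epsilon_m$ is best possible, already for the first $m$ steps. We also prove that the Euclidean error is within a factor $2/\sqrt{1-\epsilon_m}$ of the best Krylov approximation available $m-1$ steps earlier. This replaces the factor $2\sqrt\varkappa$ of the earlier analysis at the price of a delay. When an upper bound for $\varkappa$ is known, the first result gives a rigorous stopping criterion.

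**Key words.** Trust-region subproblem, Lanczos method, conjugate gradient method, contraction factor, completely monotone function

**AMS subject classifications.** 90C20, 65F10, 41A10

## 1 Introduction

Given a symmetric $H\in\mathbb R^{n\times n}$, a nonzero $g\in\mathbb R^n$ and a radius $\Delta>0$, the *trust-region subproblem* (TRS) is
$$\min_{\|s\|\le\Delta}f(s),\qquad f(s)=\tfrac12s^\top Hs+g^\top s.\tag{1.1}$$
A standard solver for large $n$ is the GLTR method of Gould, Lucidi, Roma and Toint [6]. Its iterate $s_k$ minimizes $f$ over the feasible points of $\mathcal K_k=\operatorname{span}\{g,Hg,\dots,H^kg\}$. We put $\mathcal K_{-1}=\{0\}$ and $s_{-1}=0$.

Let $s_{\rm opt}$ solve (1.1) with multiplier $\lambda_{\rm opt}$. We call the problem *nondegenerate* if $H_{\rm opt}=H+\lambda_{\rm opt}I$ is positive definite, and we write $\varkappa$ for its condition number. For nondegenerate problems with $\|s_k\|=\|s_{\rm opt}\|=\Delta$, Zhang, Shen and Li [15, Theorem 4.2(ii)] proved
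$$f(s_k)-f(s_{\rm opt})\le2\|H_{\rm opt}\|\zeta_k^2,\qquad\|s_k-s_{\rm opt}\|\le2\sqrt\varkappa\,\zeta_k.\tag{1.2}$$
Here $\zeta_k$ is an explicit, geometrically decaying upper bound for $\operatorname{dist}(s_{\rm opt},\mathcal K_k)$. Carmon and Duchi [2, Theorem 1] obtained the relative estimate
$$f(s_k)-f(s_{\rm opt})\le36\,e^{-4(k+1)/\sqrt\varkappa}\,[f(0)-f(s_{\rm opt})].\tag{1.3}$$
They also gave lower bounds, and a sublinear estimate that we do not address. Gould and Simoncini [7], Jia and Wang [10], and Feng and Wu [4] derived further bounds, including bounds for the residual and the multiplier.

More is known about the conjugate gradient method (CG), to which GLTR reduces when $\lambda_{\rm opt}=0$. Let $\Sigma$ be the spectrum of $H_{\rm opt}$, and let
$$\epsilon_m=\min_{\deg p\le m,\ p(0)=1}\ \max_{t\in\Sigma}|p(t)|.\tag{1.4}$$
Any $m$ consecutive CG steps multiply the objective error by at most $\epsilon_m^2$. This bound uses the whole spectrum, retains all progress already made, and is attained [8]. To our knowledge, no analogue with a universal constant has been proved for GLTR. The proof of (1.3) yields $9\epsilon_m^2$ for the *first* $m$ steps. For later steps on the boundary, [15, Theorem 4.1] yields $4\varkappa\epsilon_m^2$.

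This paper has two goals. The first is to find the exact analogue of the CG bound. For every nondegenerate problem and any two iterates $s_j,s_{j+m}$, on the boundary or not, we prove
$$f(s_{j+m})-f(s_{\rm opt})\le\Psi(\epsilon_m)\,[f(s_j)-f(s_{\rm opt})],\qquad\Psi(\epsilon):=\frac{\epsilon^2}{\epsilon^2+(1-\epsilon)^2}.\tag{1.5}$$
Note that $\Psi(\epsilon)\le2\epsilon^2$, and that $\Psi(\epsilon)/\epsilon^2\to1$ as $\epsilon\to0$. For each $m\ge2$ and $\epsilon\in(0,1)$, examples with $j=-1$ show that $\Psi(\epsilon)$ cannot be lowered. In particular, the CG factor $\epsilon_m^2$ is false for GLTR.

The second goal is to remove $\sqrt\varkappa$ from the solution error. Under the same assumption we prove, for $m\ge1$,
$$\|s_{j+m-1}-s_{\rm opt}\|\le\frac{2}{\sqrt{1-\epsilon_m}}\operatorname{dist}(s_{\rm opt},\mathcal K_j).\tag{1.6}$$
Some delay is needed for this. Chen and Persson [3] showed that without a delay the best factor for CG is $\frac12(\varkappa^{1/2}+\varkappa^{-1/2})$.

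Section 2 recalls the optimality conditions, and section 3 records the sign structure of the projected problems. Section 4 proves the upper bounds, and section 5 examines their sharpness. Section 6 gives the stopping criterion, and section 7 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|v\|_A^2=v^\top Av$. The entries of $v$ are $v(0),v(1),\dots$, and inequalities between vectors hold entrywise. The real polynomials of degree at most $m$ form the space $\mathbb P_m$, and $\mathscr T_m$ is the Chebyshev polynomial of the first kind. Arithmetic is exact throughout.

## 2 Optimality conditions

We use the following characterization for (1.1) and for its projections.

**Theorem 2.1** ([12]). *A feasible $s$ is a global minimizer of (1.1) if and only if there is $\lambda\ge0$ such that*
$$(H+\lambda I)s=-g,\qquad\lambda(\Delta-\|s\|)=0,\qquad H+\lambda I\succeq0.$$

From now on (1.1) is nondegenerate, and $a=\min\Sigma>0$. Since $g=-H_{\rm opt}s_{\rm opt}$, every $s\in\mathbb R^n$ satisfies
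$$2[f(s)-f(s_{\rm opt})]=\|s-s_{\rm opt}\|_{H_{\rm opt}}^2+\lambda_{\rm opt}\big(\|s_{\rm opt}\|^2-\|s\|^2\big).\tag{2.1}$$
This identity also underlies [2, 15].

In (1.4) we have $\epsilon_0=1$, and $\epsilon_m\le\epsilon_1=(\varkappa-1)/(\varkappa+1)<1$ for $m\ge1$. If $\varkappa>1$, the usual Chebyshev estimate gives
$$\epsilon_m\le\frac1{\mathscr T_m(\eta)}=\frac2{\Gamma^m+\Gamma^{-m}},\qquad\eta=\frac{\varkappa+1}{\varkappa-1},\qquad\Gamma=\frac{\sqrt\varkappa+1}{\sqrt\varkappa-1}\ge e^{2/\sqrt\varkappa}.\tag{2.2}$$

## 3 The truncated Lanczos approach

Let $k_{\max}$ be the first $k\ge0$ with $\mathcal K_k=\mathcal K_{k+1}$. The invariant subspace $\mathcal K_{k_{\max}}$ contains $s_{\rm opt}$ and all iterates. In the proofs of sections 3 and 4, we identify its vectors with their coordinates in the orthonormal Lanczos basis.

Choose the signs of the basis vectors so that the following hold.

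- $H_{\rm opt}$ is represented by a positive definite tridiagonal matrix $A$ with off-diagonal entries $-\gamma_1,\dots,-\gamma_{k_{\max}}<0$.
- $-g$ is represented by $b=(\gamma_0,0,\dots,0)^\top$, where $\gamma_0=\|g\|$.

Then $s_{\rm opt}$ becomes $x=A^{-1}b$, and $\mathcal K_j$ consists of the vectors that vanish beyond entry $j$. The spectrum of $A$ lies in $\Sigma$.

A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. The inverse is entrywise positive if the matrix is irreducible [14, Chapter 3]. In particular, $x>0$. This sign structure has been used before to study Lanczos approximations, for example by Frommer [5].

Fix $0\le k\le k_{\max}$, and let $\lambda_k$ be the multiplier of the projected problem solved by $s_k$. Define $\delta=\lambda_{\rm opt}-\lambda_k$ and
$$\begin{aligned}L(s)&=\|s-x\|_A^2+\delta(\|x\|^2-\|s\|^2)\\&=s^\top(A-\delta I)s-2b^\top s+x^\top(A+\delta I)x.\end{aligned}\tag{3.1}$$

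**Lemma 3.1.** *Let $-1\le j\le k$.*

(i) *$L$ has a unique minimizer $z_j$ on $\mathcal K_j$, and $z_k=s_k$.*

(ii) *With $r_j=b-(A-\delta I)z_j$, we have $z_j\ge0$, $r_j\ge0$, $r_j\in\mathcal K_{j+1}$ and $r_j^\top z_j=0$. Moreover,*
$$L(z_j)=L(0)-b^\top z_j=x^\top r_j+\delta\,x^\top(x-z_j).\tag{3.2}$$

(iii) $0\le\delta<\|H_{\rm opt}\|$.

(iv) *$L(s_k)=2[f(s_k)-f(s_{\rm opt})]$ and $L(z_j)\le2[f(s_j)-f(s_{\rm opt})]$.*

*Proof.* Let $B$ be the leading block of $A-\delta I$ of order $k+1$. Apply Theorem 2.1 on $\mathcal K_k$. It gives $B\succeq0$ and $Bs_k=b$, with both vectors truncated to $k+1$ entries. A null vector of $B$ is therefore orthogonal to $b$, so its initial entry is zero. The tridiagonal recurrence then forces it to vanish. Thus $B\succ0$, and (i) follows.

Item (ii) is clear for $j=-1$. For $j\ge0$, the leading block of $B$ of order $j+1$ has a nonnegative inverse, so $z_j\ge0$. The only possibly nonzero entry of $r_j$ is $r_j(j+1)=\gamma_{j+1}z_j(j)\ge0$, and $r_j=0$ if $j=k_{\max}$. Formula (3.2) follows from $z_j^\top(A-\delta I)z_j=b^\top z_j$ and $Ax=b$.

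The upper bound in (iii) follows from $B\succ0$. The lower bound is known [11], and here is a short proof. If $\delta<0$, then $\lambda_k>0$ and $\|s_k\|=\Delta$. The vector $A(x-s_k)=r_k-\delta s_k$ is then nonnegative and nonzero. Hence $x>s_k\ge0$, which contradicts $\|x\|\le\Delta$.

By (iii), $\lambda_k>0$ implies $\|x\|=\Delta$. So (2.1) becomes
$$2[f(s)-f(s_{\rm opt})]=L(s)+\lambda_k(\Delta^2-\|s\|^2).$$
The last term vanishes at $s_k$ and is nonnegative at $s_j$. Since $L(z_j)\le L(s_j)$, this proves (iv). ∎

## 4 Convergence analysis

By Lemma 3.1, we can bound the objective error by evaluating $L$ at any vector of $\mathcal K_k$, feasible or not. We first derive two general estimates, then construct the polynomials to be used in them.

### 4.1 Two general estimates

The first estimate bounds $L(z_j)$ by its residual. It holds even when $A-\delta I$ is indefinite.

**Lemma 4.1.** *For $-1\le j\le k$ and $y=A^{-1}r_j$, we have $L(z_j)\le y^\top(A+\delta I)y$.*

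*Proof.* Put $h=\delta A^{-1}z_j$, so that $y=x-z_j+h$. Because $r_j^\top z_j=0$,
$$y^\top Ay=r_j^\top(x-z_j+h)=x^\top r_j+\delta\,y^\top z_j.$$
Together with (3.2), this gives
$$\begin{aligned}y^\top(A+\delta I)y-L(z_j)&=\delta\,[\,y^\top(y+z_j)-x^\top(x-z_j)\,]\\&=\delta\,[\,y^\top(x+h)-x^\top(y-h)\,]=\delta\,h^\top(x+y).\end{aligned}$$
The scalar $\delta$ and the vectors $h,x,y$ are all nonnegative. ∎

The second estimate refines [15, Theorem 4.1]. The proofs in [2, 15] rescale a trial vector by a scalar, whereas we adjust its Lanczos coordinates separately. The tools are the classical ground-state representation of a quadratic form and the contraction principle for Dirichlet forms [1].

**Theorem 4.1.** *Suppose (1.1) is nondegenerate and $0\le k\le k_{\max}$. Let $\tilde s\in\mathcal K_k$ and $v=s_{\rm opt}-\tilde s$. Then*
$$\sqrt{2[f(s_k)-f(s_{\rm opt})]}\le\|v\|_{H_{\rm opt}}+\sqrt{\lambda_{\rm opt}-\lambda_k}\,\|v\|,\tag{4.1}$$
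$$\|s_k-s_{\rm opt}\|^2\le2\big(\|v\|^2+a^{-1}\|v\|_{H_{\rm opt}}^2\big).\tag{4.2}$$
*The minimum over $\tilde s$ of the right side of (4.1) is at most $1+\sqrt2$ times the left side.*

*Proof.* For any vector $w$, write $\hat w(i)=w(i)/x(i)$. Expanding the squares and using $Ax=b$ shows that
$$\|w\|_A^2=\gamma_0x(0)\hat w(0)^2+\sum_{i=1}^{k_{\max}}\gamma_i\,x(i-1)x(i)\,[\hat w(i)-\hat w(i-1)]^2.\tag{4.3}$$
For $0<c<1$, let $u(t)=\min\{1,|1-t|/\sqrt c\}$. This function has Lipschitz constant $1/\sqrt c$, with $u(0)=1$ and $u(1)=0$. By Cauchy–Schwarz, $1\le t^2/(1-c)+(1-t)^2/c$. Hence $1-u(t)^2\le t^2/(1-c)$ for all real $t$.

Define $s$ by $s(i)=x(i)\,u(\hat v(i))$. Since $\hat v(i)=1$ for $i>k$, we have $s\in\mathcal K_k$. Formula (4.3) and the properties of $u$ give
$$\|x-s\|_A^2\le\frac{\|v\|_A^2}{c},\qquad\|x\|^2-\|s\|^2\le\frac{\|v\|^2}{1-c}.$$
Thus $L(s_k)\le L(s)\le\|v\|_A^2/c+\delta\|v\|^2/(1-c)$. Taking the infimum over $c$ proves (4.1).

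Next let $e=x-s_k$. We claim that
$$L(s_k)\ge\|e\|_A^2\qquad\text{and}\qquad2L(s_k)\ge(a+\delta)\|e\|^2.\tag{4.4}$$
If $\delta>0$, then $\|x\|=\Delta\ge\|s_k\|$. So (3.1) gives the first inequality, and this implies the second when $\delta\le a$.

Suppose $\delta>a$. Then
$$(A-aI)e=r_k-ax-(\delta-a)s_k\le r_k-ax.$$
Split $e=e_+-e_-$ into its positive and negative parts. These have disjoint supports, and $A$ has nonpositive off-diagonal entries. Therefore
$$e_+^\top(A-aI)e=e_+^\top(A-aI)e_+-e_+^\top Ae_-\ge0.$$
The last two displays and $e_+\le x$ yield
$$a\,x^\top e\le a\,x^\top e_+\le r_k^\top e_+\le r_k^\top x.$$
By (3.2), $L(s_k)\ge(a+\delta)x^\top e$. Since $2x^\top e=\|e\|^2+\|x\|^2-\|s_k\|^2\ge\|e\|^2$, the claim follows.

Now (4.1), (4.4) and Cauchy–Schwarz give
$$\|e\|^2\le\frac{2(\|v\|_A+\sqrt\delta\,\|v\|)^2}{a+\delta}\le2\big(a^{-1}\|v\|_A^2+\|v\|^2\big),$$
which is (4.2). For the last assertion, take $\tilde s=s_k$ and use (4.4). ∎

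### 4.2 Auxiliary polynomials

Throughout this subsection $m\ge1$ and $\epsilon=\epsilon_m$.

**Polynomials for the objective value.** A function $\phi\in C^\infty[0,\infty)$ is *completely monotone* if $(-1)^i\phi^{(i)}\ge0$ for all $i\ge0$. By definition, $\epsilon$ is the error in approximating the constant $1$ on $\Sigma$ by polynomials of $\mathbb P_m$ that vanish at $0$. The next lemma shows that no completely monotone function with $\phi(0)=1$ is harder to approximate.

**Lemma 4.2.** *If $\phi$ is completely monotone, there is $P\in\mathbb P_m$ with $P(0)=0$ and $|P-\phi|\le\epsilon\,\phi(0)$ on $\Sigma$.*

*Proof.* If $\Sigma$ has at most $m$ points, interpolate. Otherwise, each point of $\Sigma$ imposes a convex constraint on the $m$-dimensional space $\{P\in\mathbb P_m:P(0)=0\}$. By Helly's theorem, it suffices to satisfy the constraints at any $m+1$ distinct points $t_0,\dots,t_m\in\Sigma$.

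Lagrange interpolation gives
$$p(0)=\sum_{i=0}^mc_i\,p(t_i)\quad(p\in\mathbb P_m),\qquad c_i=\prod_{l\ne i}\frac{t_l}{t_l-t_i}.\tag{4.5}$$
Taking $p$ optimal in (1.4) shows that $\sum_i|c_i|\ge1/\epsilon$.

Let $J=\sum_ic_i\phi(t_i)$, the value at $0$ of the interpolant of $\phi$. Newton's formula and its remainder read
$$J=\sum_{i=0}^m\phi[t_0,\dots,t_i]\prod_{l<i}(-t_l),\qquad\phi(0)-J=\phi[t_0,\dots,t_m,0]\prod_{l=0}^m(-t_l).$$
A divided difference of order $i$ is a value of $\phi^{(i)}/i!$. All these terms are therefore nonnegative, and $0\le J\le\phi(0)$.

Define $P\in\mathbb P_m$ by
$$P(t_i)=\phi(t_i)-\operatorname{sign}(c_i)\frac{J}{\sum_l|c_l|}.$$
Then $P(0)=0$ by (4.5), and $|P(t_i)-\phi(t_i)|\le\epsilon\,\phi(0)$. ∎

**Lemma 4.3.** *For every $\delta\ge0$ there is $P\in\mathbb P_m$ with $P(0)=0$ and*
$$(t-\delta)P(t)^2-2tP(t)\le-(1-\Psi(\epsilon))(t+\delta)\qquad(t\in\Sigma).\tag{4.6}$$

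*Proof.* If $\epsilon=0$ or $\delta=0$, take $P=1-p$ with $p$ optimal in (1.4), and use $\epsilon^2\le\Psi(\epsilon)$.

Otherwise put $\alpha=\sqrt{\Psi(\epsilon)}$ and $\beta=\sqrt{1-\Psi(\epsilon)}$, so that $\alpha=\epsilon(\alpha+\beta)$. Define
$$F(t,u)=(t-\delta)u^2-2tu+\beta^2(t+\delta),\qquad\omega(t)=\sqrt{\alpha^2t^2+\beta^2\delta^2}.$$
We need $F(t,P(t))\le0$ on $\Sigma$. Direct expansion gives
$$(t-\delta)F(t,u)=[\,t-(t-\delta)u\,]^2-\omega(t)^2.\tag{4.7}$$

The function
$$\omega(t)-\alpha t=\beta\delta\exp\Big(-\operatorname{arsinh}\frac{\alpha t}{\beta\delta}\Big)$$
is strictly decreasing and log-convex on $[0,\infty)$. Let $E(t)=\beta\delta e^{-\tau t}$ be the exponential that agrees with it at $0$ and at $\delta$. Then $\tau>0$ and $E(\delta)=(1-\alpha)\delta$. By log-convexity,
$$\alpha t+E(t)\ge\omega(t)\ \text{ on }[0,\delta],\qquad\alpha t+E(t)\le\omega(t)\ \text{ on }[\delta,\infty).\tag{4.8}$$

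Now set
$$\phi(t)=1+\frac{E(\delta)-E(t)}{t-\delta}=1+\beta\delta\int_0^\tau e^{-t\sigma-\delta(\tau-\sigma)}\,d\sigma.$$
The integral shows that $\phi$ is completely monotone, and $\phi(0)=\alpha+\beta$. Lemma 4.2 supplies $P\in\mathbb P_m$ with $P(0)=0$ and $|P-\phi|\le\alpha$ on $\Sigma$.

It remains to show that $F(t,\phi(t)-\xi)\le0$ whenever $t>0$ and $|\xi|\le\alpha$. For $u=\phi(t)-\xi$, the bracket in (4.7) equals
$$R=\alpha\delta+E(t)+\xi(t-\delta).$$
If $t>\delta$, then $|R|\le\alpha t+E(t)\le\omega(t)$ by (4.8). If $t<\delta$, then $R\ge\alpha t+E(t)\ge\omega(t)$. In both cases (4.7) gives $F\le0$. The case $t=\delta$ follows by continuity, with $\xi$ fixed. ∎

**Polynomials for the solution error.** The next construction uses the derivative of a residual polynomial at the origin, a device from the regularization theory of CG [9].

**Lemma 4.4.** *There is $q\in\mathbb P_{m-1}$ with $q(0)=1$ and $(1+t/a)\,q(t)^2\le2/(1-\epsilon)$ on $\Sigma$.*

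*Proof.* Write an optimal polynomial in (1.4) as $p(t)=\prod_{i=1}^m(1-\mu_it)$ with $\mu_i\in\mathbb C$. For $t\in\Sigma$ we have $|1-\mu_it|=t\,|t^{-1}-\mu_i|$ and $t^{-1}\in[0,1/a]$. Projecting each $\mu_i$ onto $[0,1/a]$ thus does not increase $|p|$ on $\Sigma$. So we may assume $\mu_i\in[0,1/a]$.

Let $\mu=\sum_i\mu_i$. From $\epsilon\ge p(a)\ge1-a\mu$ we get $a\mu\ge1-\epsilon>0$. Put $q(t)=(1-p(t))/(\mu t)$, so that $q(0)=1$. On $\Sigma$,
$$0\le q(t)\le\frac{1+\epsilon}{\mu t}.$$
Also $q\le1$ on $\Sigma$. For $\mu t\ge2$ this follows from the last display. For $\mu t<2$, every factor of $p$ has modulus at most one, and telescoping gives $|1-p(t)|\le\mu t$. Hence
$$(1+t/a)\,q(t)^2\le1+\frac{t\,q(t)}a\le1+\frac{1+\epsilon}{1-\epsilon}=\frac2{1-\epsilon}.\qquad∎$$

### 4.3 Error bounds

Inserting these polynomials into the estimates of subsection 4.1 gives the main result.

**Theorem 4.2.** *Suppose (1.1) is nondegenerate. Let $0\le k\le k_{\max}$ and $-1\le j\le k$.*

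(i) *With $\Psi$ as in (1.5),*
$$f(s_k)-f(s_{\rm opt})\le\Psi(\epsilon_{k-j})\,[f(s_j)-f(s_{\rm opt})],\tag{4.9}$$
$$f(s_k)-f(s_{\rm opt})\le\frac12\Big(\frac{\epsilon_{k+1}}{1-\epsilon_{k+1}}\Big)^2|g^\top s_k|.\tag{4.10}$$

(ii) *For all integers $l\ge0$ and $m\ge1$ with $l+m=k-j+1$,*
$$\|s_k-s_{\rm opt}\|\le\frac{2\,\epsilon_l}{\sqrt{1-\epsilon_m}}\operatorname{dist}(s_{\rm opt},\mathcal K_j).\tag{4.11}$$

*Proof.* (i) For $j=k$, (4.9) is trivial. Let $m=k-j\ge1$, and take $P$ from Lemma 4.3 with $\delta=\lambda_{\rm opt}-\lambda_k$. Put $y=A^{-1}r_j$ and $w=P(A)y$. Since $P(0)=0$ and $r_j\in\mathcal K_{j+1}$, we have $w\in\mathcal K_k$. By Lemma 3.1(i), (4.6) and Lemma 4.1,
$$\begin{aligned}L(s_k)\le L(z_j+w)&=L(z_j)+y^\top\big[(A-\delta I)P(A)^2-2AP(A)\big]y\\&\le L(z_j)-(1-\Psi(\epsilon_m))\,y^\top(A+\delta I)y\\&\le\Psi(\epsilon_m)\,L(z_j).\end{aligned}$$
Lemma 3.1(iv) now gives (4.9).

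For $j=-1$, the same chain and (3.2) give $L(s_k)\le\Psi(\epsilon_{k+1})\,[L(s_k)+b^\top s_k]$. Since $b^\top s_k=|g^\top s_k|$, this rearranges to (4.10).

(ii) Let $z\in\mathcal K_j$ be nearest to $x$. Let $p\in\mathbb P_l$ attain $\epsilon_l$, and take $q\in\mathbb P_{m-1}$ from Lemma 4.4. The product $pq$ has degree at most $k-j$ and equals $1$ at $0$. Therefore $v=p(A)q(A)(x-z)$ satisfies $x-v\in\mathcal K_k$. By (4.2),
$$\|s_k-x\|^2\le2\,v^\top(I+A/a)v\le\frac{4\epsilon_l^2}{1-\epsilon_m}\|x-z\|^2.\qquad∎$$

**Corollary 4.1.** *Under the assumptions of Theorem 4.2, and if $\varkappa>1$,*
$$f(s_k)-f(s_{\rm opt})\le\min\left\{\frac{f(s_j)-f(s_{\rm opt})}{1+(\mathscr T_{k-j}(\eta)-1)^2},\ \frac{\|g\|\,\Delta}{2(\mathscr T_{k+1}(\eta)-1)^2}\right\}.\tag{4.12}$$
*If also $\Gamma^{k-j+1}\ge2$, then*
$$\|s_k-s_{\rm opt}\|\le8\sqrt5\;\Gamma^{-(k-j)}\operatorname{dist}(s_{\rm opt},\mathcal K_j).\tag{4.13}$$

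*Proof.* Since $\Psi$ is increasing on $[0,1]$, (4.12) follows from (2.2) and Theorem 4.2(i). For (4.13), take in (4.11) the least $m$ with $\Gamma^m\ge2$. Then $\epsilon_m\le4/5$, and $\epsilon_l\le2\Gamma^{m-1}\Gamma^{-(k-j)}\le4\Gamma^{-(k-j)}$. ∎

**Remark 4.1.** These results contain (1.2) and (1.3). Since $\delta<\|H_{\rm opt}\|$, (4.1) implies the first bound in (1.2). Taking $j=k$ in (4.11) gives the second, with $\sqrt{2(\varkappa+1)}$ in place of $2\sqrt\varkappa$. Neither requires $s_k$ to lie on the boundary. Taking $j=-1$ in (4.9) gives (1.3) with $8$ in place of $36$.

**Remark 4.2.** Every estimate of (1.4) developed for CG now applies to GLTR from any iterate onward. For example, suppose all but $d$ points of $\Sigma$ lie in $[a,a']$, where $a'>a$. Placing a zero of $p$ at each remaining point gives
$$\epsilon_m\le1\big/\mathscr T_{m-d}\Big(\frac{a'+a}{a'-a}\Big)\qquad(m\ge d).$$
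The resulting factors in Theorem 4.2 do not depend on the size of these outliers.

### 4.4 The weighted-norm TRS

For the constraint $\|s\|_M\le\Delta$ with $M\succ0$, preconditioned GLTR is equivalent to GLTR applied to $M^{-1/2}HM^{-1/2}$ and $M^{-1/2}g$ [15, Section 4.3]. Theorem 4.2 and Corollary 4.1 therefore hold whenever $H+\lambda_{\rm opt}M\succ0$. In this case $\Sigma$ is the spectrum of $M^{-1}H+\lambda_{\rm opt}I$, distances are measured in the $M$-norm, and $\|g\|$ becomes $\|g\|_{M^{-1}}$.

## 5 Sharpness of the upper bounds

For each prescribed spectrum, Greenbaum's examples [8] attain the factor $\epsilon_m^2$ with $\lambda_{\rm opt}=0$. We adapt her use of the Lagrange coefficients (4.5) to show that the excess of $\Psi(\epsilon)$ over $\epsilon^2$ is also necessary.

**Theorem 5.1.** *Let $m\ge2$ and $0<\epsilon<1$. There is a family of nondegenerate problems with $n=m+1$, $\epsilon_m=\epsilon$ and $\|s_{m-1}\|=\|s_{\rm opt}\|=\Delta$, along which*
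$$\frac{f(s_{m-1})-f(s_{\rm opt})}{f(0)-f(s_{\rm opt})}\longrightarrow\Psi(\epsilon).$$

*Proof.* *The spectrum.* For small $h>0$ and $0<\rho\le1$, take $t_0=h$ and $t_i=1+i\rho$ for $1\le i\le m$. By (4.5), the min-max value on these $m+1$ points is $1/\sum_i|c_i|$.

For $\rho=1$, the sum $\sum_i|c_i|$ tends to $1$ as $h\to0$. For fixed $h$, it tends to infinity as $\rho\to0$, because $m\ge2$. So for each small $h$ we can choose $\rho$ with $\sum_i|c_i|=1/\epsilon$. As $h\to0$,
$$c_0\to1,\qquad C:=\sum_{i\ge1}|c_i|\to\frac{1-\epsilon}\epsilon.$$

*The problem.* In the standard coordinates of $\mathbb R^{m+1}$, set $D=\operatorname{diag}(t_0,\dots,t_m)$ and
$$\lambda=\sqrt h,\qquad\nu=\frac{(\lambda-h)C}{c_0^2},\qquad x(0)=1,\qquad x(i)=\sqrt{\nu|c_i|/t_i}\quad(i\ge1).$$
Let $H=D-\lambda I$, $g=-Dx$ and $\Delta=\|x\|$. By Theorem 2.1, $s_{\rm opt}=x$, $\lambda_{\rm opt}=\lambda$ and $H_{\rm opt}=D$. Since $\sum_{i\ge1}x(i)^2\le\nu C=O(\lambda)$, we have $\Delta\to1$. By (4.5),
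$$\mathcal K_{m-1}=\Big\{\big(u_i\,x(i)\big)_{i=0}^m:\ \sum_ic_iu_i=0\Big\}.$$

The choice $u_0=1$ and $u_i=-c_0\operatorname{sign}(c_i)/C$ for $i\ge1$ gives $w\in\mathcal K_{m-1}$ with $w^\top Dw=\lambda$ and $\|w\|>1$. Thus $w^\top Hw<0$. It follows that $\lambda_{m-1}>0$ and $\|s_{m-1}\|=\Delta$.

*The error.* Now let $u_i$ be the coefficients of $s_{m-1}$, so that $|u_0|\le\Delta$. Since $\sum_ic_i=1$, Cauchy–Schwarz gives
$$G:=\sum_{i\ge1}t_i\,x(i)^2(1-u_i)^2=\nu\sum_{i\ge1}|c_i|(1-u_i)^2\ge\frac\nu C\,(1-c_0+c_0u_0)^2.\tag{5.1}$$
Hence $G\ge\lambda(u_0^2-o(1))$. Also $\sum_{i\ge1}u_i^2x(i)^2\le2G+2\nu C$, because $t_i\ge1$. By (2.1) and $\Delta\ge1$,
$$2[f(s_{m-1})-f(s_{\rm opt})]\ge(1-2\lambda)G+\lambda(1-u_0^2)-2\lambda\nu C\ge\lambda(1-o(1)).$$
On the other hand,
$$2[f(0)-f(s_{\rm opt})]=h+\nu C+\lambda\Delta^2=\lambda\Big(1+\frac{(1-\epsilon)^2}{\epsilon^2}+o(1)\Big).$$
The lower limit of the ratio is therefore at least $\Psi(\epsilon)$. By (4.9), the ratio never exceeds $\Psi(\epsilon)$. ∎

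Since $\Psi(1/2)=1/2$, the constant $2$ in the simplified factor $2\epsilon_m^2$ is also optimal.

**Example 5.1** (a single step). For $m=1$, (4.9) says that every step removes at least the fraction $4/((\varkappa-1)^2+4)$ of the objective error. The order $\varkappa^{-2}$ is correct, although CG guarantees order $\varkappa^{-1}$.

To see this, take $\lambda=(\varkappa+1)/4$, $H=\operatorname{diag}(1,\varkappa)-\lambda I$, $g=-(1,1)^\top$ and $\Delta^2=1+\varkappa^{-2}$. Then $\lambda_{\rm opt}=\lambda$, and (2.1) gives $f(s_{\rm opt})\le-(\varkappa+1)/8$. Minimizing along $g$ gives $f(s_0)\ge-4/(\varkappa+1)$. So the first step removes at most the fraction $32/(\varkappa+1)^2$.

**Example 5.2** (the solution error). No universal constant $C_0$ gives $\|s_{m-1}-s_{\rm opt}\|\le C_0\epsilon_m\Delta$ for all nondegenerate problems.

To see this, repeat the construction of Theorem 5.1 with $\nu=\sqrt\lambda$. The coefficients $u_0=1-1/c_0$ and $u_1=\dots=u_m=1$ define a feasible vector of $\mathcal K_{m-1}$ at which (2.1) is at most $h+\lambda$. Hence $G\le h+\lambda=o(\nu)$ for the iterate $s_{m-1}$, and (5.1) forces its coefficient $u_0$ to tend to zero. Thus $\|s_{m-1}-s_{\rm opt}\|\ge(1-o(1))\Delta$, however small the fixed value $\epsilon_m=\epsilon$ is.

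## 6 A stopping criterion

For $1\le m\le k+1$, inequality (4.9) is equivalent to
$$f(s_k)-f(s_{\rm opt})\le\Big(\frac{\epsilon_m}{1-\epsilon_m}\Big)^2\,[f(s_{k-m})-f(s_k)].\tag{6.1}$$
The decrease on the right is available from the projected problems. Thus (6.1) is a trust-region counterpart of the delayed error estimates used for CG [13].

Suppose a bound $\bar\varkappa\ge\varkappa$ is known, and let $m=\lceil\frac23\sqrt{\bar\varkappa}\rceil$. By (2.2), $\epsilon_m\le1/\cosh(4/3)<1/2$. So for $m-1\le k\le k_{\max}$,
$$f(s_{k-m})-f(s_k)\le\mathtt{tol}\quad\Longrightarrow\quad f(s_k)-f(s_{\rm opt})\le\mathtt{tol}.$$
The guarantee needs a true upper bound $\bar\varkappa$. An estimate from Ritz values, as used in [15], need not be one.

## 7 Concluding remarks

On nondegenerate problems, GLTR satisfies the polynomial contraction principle of CG from every iterate onward, with $\Psi(\epsilon_m)$ in place of $\epsilon_m^2$. For $m\ge2$, no smaller function of $\epsilon_m$ works for all problems and starting indices. The Euclidean error is within a constant factor of the best Krylov approximation $m-1$ steps earlier, as soon as $\epsilon_m$ is bounded away from one.

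The extremal examples start at the origin and approach the degenerate case. Smaller factors may hold for a fixed spectrum or for later starting indices, and we have not determined them.
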